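# Combining Kuhn–Tucker constraint qualifications in Lipschitzian programming: a sharp dimension count

Claude

*Autonomous unpublished manuscript*

**Abstract** Tong and Zheng obtained Kuhn–Tucker conditions for minimizing a differentiable plus a locally Lipschitzian function on a convex set $C$, assuming feasible arcs inside the affine hull of $C$. We study how far this requirement can be removed. Consider transversal inequality systems and equality constraints whose joint linearized cone has dimension $N$. Suppose that the $i$th system has continuous feasible variations with $c_i$ fewer parameters than the dimension of its own linearized cone. Brouwer's theorem gives multipliers when $\sum c_i<N$. We prove that they also exist when $\sum c_i=N$ and at least two of the $c_i$ are positive. For a single system with $c_1=N$, they exist except for countably many positions of the linearized equalities within the span of its cone. When that cone is $\mathbb R^n$, every countable set of exceptions occurs. For $\sum c_i>N\ge1$ we give smooth counterexamples. In particular, one smooth inequality satisfying the ordinary Kuhn–Tucker qualification makes the multiplier rule fail on every convex set $C$ through the given point with $1\le\dim C\le n-2$.

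**Keywords** Constraint qualifications · Lipschitzian problems · Feasible variations · Tangent cones

## 1 Introduction

We study the problem

$$(P)\qquad \min f(x)+\phi(x),\qquad \text{s.t. } g^1(x)\le0,\ \dots,\ g^r(x)\le 0,\quad h(x)=0,\quad x\in C .$$

Here $f$ is differentiable and $\phi$ is locally Lipschitzian on $\mathbb R^n$, each $g^i$ is a finite vector of differentiable functions, and $C$ is convex. The map $h$ has $q\ge0$ components. It is continuous near the point $\bar x$ under consideration and differentiable at $\bar x$. A feasible $\bar x$ is a *Kuhn–Tucker point* if there are vectors $\lambda^i\ge0$ and $\mu$ with

$$0\in\nabla f(\bar x)+\partial\phi(\bar x)+\sum_i\nabla g^i(\bar x)\lambda^i+\nabla h(\bar x)\mu+N_C(\bar x),\qquad g^i(\bar x)^T\lambda^i=0, \tag{1}$$

where $\partial$ is Clarke's generalized gradient [3].

For one system $g$, let $Z$ be the cone of directions satisfying the linearized active inequalities. The *ordinary Kuhn–Tucker qualification* [4] asks that each $d\in Z$ be, up to a positive factor, the initial velocity of a differentiable arc in $\{g\le 0\}$ starting at $\bar x$.

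Extending work of Xu [2], Tong and Zheng [1, Theorem 3.1] prove (1) for $r=1$ and $q=0$. They assume that $\bar x+Z$ meets $\operatorname{ri}C$, and that the directions of $Z$ pointing into $\operatorname{ri}C$ have feasible arcs *lying in* $\operatorname{aff}C$. They also combine the Kuhn–Tucker qualification with a Slater condition on a second, convex system [1, Theorem 3.2]. In both results the given arcs satisfy the additional constraints automatically for small times. We ask what remains true when each system is qualified only on its own, so that its arcs may miss the other constraints.

**Example 1.1** The requirement on $\operatorname{aff}C$ cannot simply be deleted. Let $g(x)=x_1^4-x_2^2$ and $\bar x=0$, so that $Z=\mathbb R^2$. For small $t$, the arc $td$ is feasible if $d_2\ne0$, and $(td_1,t^2d_1^2)$ is feasible if $d_2=0$. If $C$ is the $x_1$-axis, then $0$ is the only feasible point, and (1) fails for the objective $x_1$. Every other line through $0$ is feasible near $0$.

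**Example 1.2** Tangent sequences cannot be combined, even in the plane. Put

$$g^1(x)=e^{-1/|x|^2}\sin^2\frac{\pi}{2|x|},\qquad g^2(x)=e^{-1/|x|^2}\cos^2\frac{\pi}{2|x|},$$

with value $0$ at the origin. Each feasible set consists of $0$ and a sequence of circles, and has tangent cone $\mathbb R^2$ at $0$. The two sets meet only at $0$.

The classical remedy is to assume continuous variations with several parameters and to apply Brouwer's theorem. This underlies the derived sets of Hestenes [5], the conical approximations of Canon, Cullum and Polak [6], and the tents of Boltyanskii [7]; see also [8]. For $q$ equalities the argument uses $q+1$ parameters. Halkin [9] applied Brouwer's theorem to equalities that are not continuously differentiable, and Ye [10] treats mixed differentiable and Lipschitzian data. Bressan [11] showed that a tent cannot in general be combined with a Clarke tangent cone. Genericity results such as [12, 13] obtain a qualification by perturbing the constraints. Below, the inequalities and the point $\bar x$ stay fixed.

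We show that the classical count can be improved by one parameter and no more. Say that a system has *deficiency* $c_i$ if it has feasible variations with $c_i$ fewer parameters than the dimension of its linearized cone (Definition 3.1). Count the equations of $\operatorname{aff}C$ among the equalities. Assume that the constraints are transversal (Definition 3.2) and that the linearized constraints meet $\operatorname{ri}C$. Let $N$ be the dimension of the joint linearized cone and put $c=\sum c_i$. The classical argument covers $c<N$. We prove the following.

- If $c=N$ and at least two deficiencies are positive, every local minimizer is a Kuhn–Tucker point (Theorems 3.1 and 3.3).
- If $c=N$ and $r=1$, the same holds unless the trace of the linearized equalities on $\operatorname{span}Z$ belongs to a countable family. This family depends only on $g$, $\bar x$ and the number of equalities (Theorem 3.2).
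- When $Z=\mathbb R^n$, every countable family of subspaces of the relevant codimension is exactly the exceptional family of some smooth inequality (Theorem 3.4).
- If $c>N\ge1$, the rule can fail, and one choice of smooth inequalities makes it fail for all polynomial equalities in this range (Theorem 3.5).

The countability argument was suggested by Bagemihl's ambiguous point theorem [14]. That theorem says that a function in a disc has disjoint cluster sets along two arcs at only countably many boundary points. In the plane our positive results are close to it, after passing to polar coordinates. Rippon [15] has a higher-dimensional version for cluster sets. We have not found the four statements above in the literature.

Section 2 contains the lemmas and Sect. 3 the theorems. Section 4 returns to the two settings of [1].

## 2 Preliminaries

Let $m\ge1$ and $Q=[-1,1]^{m-1}$, which is a point if $m=1$. Write $z=(z',z_m)$ for $z\in\mathbb R^m$. A *test map* is a continuous map $F:Q\times(0,\rho]\to\mathbb R^m\setminus\{0\}$ such that

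$$y_jF_j(y,t)>0\qquad\text{whenever } |y_j|=1,\quad 1\le j<m .$$

We call $F$ *positive* if, for some $t$, we have $F_m(y,t)>0$ at every $y$ with $F'(y,t)=0$. *Negative* is defined in the same way. By compactness, $F$ is positive if $F(\cdot,t)\to\Phi$ uniformly as $t\downarrow0$ and $\Phi_m>0$ wherever $\Phi'=0$. The corresponding statement holds for negative maps.

**Lemma 2.1** *If $F$ is a positive and $G$ a negative test map on $Q\times(0,\rho]$, then the segment $[F(y,\rho),G(y,\rho)]$ contains $0$ for some $y\in Q$.*

*Proof* Suppose not. Let $t_F$ and $t_G$ be levels at which the signs are attained. Follow $G$ from $t_G$ to $\rho$, then the straight homotopy to $F(\cdot,\rho)$, and then $F$ from $\rho$ to $t_F$. This gives a continuous map $\Psi:Q\times[-1,1]\to\mathbb R^m\setminus\{0\}$ with $y_j\Psi_j>0$ for $|y_j|=1$. By compactness, for large $\kappa$,

$$s\Psi_m(y,s)+\kappa|\Psi'(y,s)|>0\qquad(s=\pm1).$$

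The Poincaré–Miranda theorem gives a zero of $(\Psi',\Psi_m+\kappa s|\Psi'|)$. This is a zero of $\Psi$, a contradiction. □

**Lemma 2.2** *Let $\mathcal H$ be a second countable space and let $\omega:\mathcal H\to\mathbb R$. Suppose that for every $a\in\omega(\mathcal H)$ there are $\rho_a>0$ and test maps $F_{a,\eta}$ on $Q\times(0,\rho_a]$, indexed by $\eta\in\mathcal H$, such that*

1. *$\eta\mapsto F_{a,\eta}(\cdot,\rho_a)$ is continuous in the uniform norm;*
2. *$F_{a,\eta}$ is positive if $\omega(\eta)<a$ and negative if $\omega(\eta)>a$.*

*Then $\omega(\mathcal H)$ is countable.*

*Proof* Fix a countable base. Let $\eta_0\in\mathcal H$ and $a=\omega(\eta_0)$, and choose $\kappa>0$ with $|F_{a,\eta_0}(\cdot,\rho_a)|\ge2\kappa$. On some basic open set $U\ni\eta_0$, all the maps $F_{a,\eta}(\cdot,\rho_a)$ are within $\kappa$ of this one. The segments between any two of them therefore avoid $0$. By Lemma 2.1, $\omega-a$ does not take both signs on $U$. So $a$ is the maximum or the minimum of $\omega$ on a basic open set, and there are only countably many such numbers. □

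The remaining lemmas are used in the counterexamples. Call a set *piecewise linear* if it is the union of $\{0\}$ and a family of polytopes in $\mathbb R^n\setminus\{0\}$ that is locally finite there. Such a set is closed. Put $\vartheta(x)=\min\{|x|/2,|x|^2\}$.

**Lemma 2.3** *Let $X$ be piecewise linear and $d\ne0$. If $X$ contains a continuous arc $\alpha(t)=td+o(t)$, then it contains a differentiable arc on $[0,1]$ that starts at $0$ with velocity a positive multiple of $d$.*

*Proof* Choose $\rho$ with $\alpha\ne0$ on $(0,\rho]$. The set $X$ is locally star-shaped about each of its nonzero points. By compactness of the intervals $[\rho/(j+1),\rho/j]$, there is a sequence $\rho=t_1>t_2>\dots\to0$, containing all the numbers $\rho/j$, such that $[\alpha(t_{\nu+1}),\alpha(t_\nu)]\subset X$. Traverse this segment smoothly during $[t_{\nu+1},t_\nu]$, with zero velocity at both ends. Since $t_{\nu+1}/t_\nu\to1$, the new arc is again $td+o(t)$. Rescale time. □

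**Lemma 2.4** *Let $V\subset\mathbb R^n$ be a subspace with a fixed basis, let $1\le k\le\dim V$, and let $\mathbb F\subset\mathbb R$ be a countable field. There is a piecewise linear set $X\subset V$ with the following properties.*

1. *Each of its polytopes is the convex hull of at most $k+1$ points of a sequence $(v_j)$. The coordinates of all the $v_j$ are algebraically independent over $\mathbb F$.*
2. *For each subspace $W\subset V$ with $\dim W\le k$, there is a continuous $\alpha:W\to X$ with $|\alpha(x)-x|\le|x|^2$.*

*Proof* Take a locally finite cover of $V\setminus\{0\}$ by nonempty open sets $O_j$ with $\operatorname{diam}O_j\le\vartheta(x)$ for all $x\in O_j$. Choose the coordinates of points $v_j\in O_j$ one at a time, each transcendental over the field generated by $\mathbb F$ and the earlier ones. Use the polytopes

$$\operatorname{conv}\{v_j:j\in J\},\qquad |J|\le k+1,\quad \bigcap_{j\in J}O_j\ne\varnothing .$$

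If $x$ lies in this intersection, the polytope lies within $\vartheta(x)$ of $x$. Hence the family avoids $0$ and is locally finite away from $0$.

The space $W\setminus\{0\}$ has covering dimension at most $k$. It therefore has a partition of unity $(\psi_j)$ subordinate to $(O_j\cap W)$ with at most $k+1$ nonzero terms at each point [16]. Put $\alpha=\sum\psi_jv_j$ and $\alpha(0)=0$. □

**Lemma 2.5** *For each $u\in C^\infty(\mathbb R^n\setminus\{0\})$ there is a positive smooth function $w$ on $\mathbb R^n\setminus\{0\}$ such that $wu$ extends to a smooth function with value and gradient zero at $0$.*

*Proof* Let $(\chi_j)$ be a locally finite smooth partition of unity on $\mathbb R^n\setminus\{0\}$ with compact supports. Take $w=\sum\varepsilon_j\chi_j$, where $\varepsilon_j>0$ is so small that the derivatives of $\varepsilon_j\chi_ju$ of orders $0,\dots,j$ are bounded by $2^{-j}$. □

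## 3 Main results

We translate $\bar x$ to $0$. For a set $S\ni0$, let $T(S)$ be its contingent cone at $0$. This cone is closed, and $d\notin T(S)$ means that there is $\delta_0>0$ with

$$tx\notin S\qquad\text{for } 0<t\le\delta_0,\quad |x-d|\le\delta_0. \tag{2}$$

For a system $g$ with $g(0)\le0$, write

$$X=\{g\le0\},\qquad Z=\{d:\nabla g_j(0)^Td\le0\text{ whenever }g_j(0)=0\},\qquad V=\operatorname{span}Z.$$

We write $X_i,Z_i,V_i$ for the corresponding sets of $g^i$. We always assume $h(0)=0$ and put $M=h'(0)$.

**Definition 3.1** Let $1\le k\le\dim Z$. The system $g$ has *order* $k$, and *deficiency* $\dim Z-k$, if the following holds. For every cone $K$ generated by at most $k$ linearly independent vectors of $Z$, there is a continuous map $\alpha$ from a neighbourhood of $0$ in $K$ into $X$ with $\alpha(x)=x+o(|x|)$. We call $\alpha$ a *variation* on $K$.

The order need not be maximal. If $Z\ne\{0\}$, the ordinary Kuhn–Tucker qualification implies order $1$.

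**Definition 3.2** Put $m=(r-1)n+q$ and define $\Lambda:V_1\times\dots\times V_r\to\mathbb R^m$ by

$$\Lambda(p_1,\dots,p_r)=(p_1-p_2,\ \dots,\ p_1-p_r,\ Mp_1).$$

The constraints $(g^1,\dots,g^r,h)$ are *transversal* if $\Lambda(Z_1\times\dots\times Z_r)=\mathbb R^m$.

This condition does not depend on the numbering of the systems. For $r=1$ it says that $MZ=\mathbb R^q$. Put

$$S=\bigcap_iX_i\cap h^{-1}(0),\qquad L=\bigcap_iZ_i\cap\ker M,\qquad E=\bigcap_iV_i\cap\ker M .$$

Always $T(S)\subset L$. Equality is the *Abadie qualification*.

Under transversality, [17, Theorems 6.1 and 6.6] show that $L^*=\bigcap_i\operatorname{ri}Z_i\cap\ker M$ is nonempty, open in $E$ and dense in $L$. In particular,

$$N:=\dim L=\dim E=\sum_i\dim Z_i-m .$$

We denote the orders by $k_i$ and the deficiencies by $c_i$, and put $c=\sum c_i$.

**Theorem 3.1** *Let the constraints be transversal. Then $T(S)=L$ if*

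1. *$c<N$, or*
2. *$c=N$ and at least two of the $c_i$ are positive.*

Part 1 is the classical argument, which we include because part 2 uses the same setting.

*Proof* In both cases $N\ge1$, so it suffices to show that every nonzero $d\in L^*$ belongs to $T(S)$. Suppose that (2) holds for such a $d$.

Choose a basis $e_0=d,e_1,\dots,e_{N-1}$ of $E$ and extend it to a basis of each $V_i$. Write $x^{(j)}$ for the $e_j$-coordinate of $x\in V_i$. For sets $J_i\subset\{1,\dots,N-1\}$ with $|J_i|=c_i$, to be chosen below, put

$$P_i=\{x\in V_i:x^{(j)}=0\text{ for }j\in J_i\},\qquad \Pi=P_1\times\dots\times P_r .$$

Then $\dim P_i=k_i$ and $\dim\Pi=m+N-c$. The kernel of $\Lambda|_\Pi$ consists of the points $(x,\dots,x)$ with $x\in\operatorname{span}\{e_j:j\notin\bigcup J_i\}$. Choose a cone $K_i$, generated by $k_i$ independent vectors of $P_i\cap\operatorname{ri}Z_i$, that is a neighbourhood of $d$ in $P_i$.

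Given variations $\alpha_i$ of the systems and points $\xi_i$ of their cones, consider

$$\frac1t\Big(\alpha_1(t\xi_1)-\alpha_2(t\xi_2),\ \dots,\ \alpha_1(t\xi_1)-\alpha_r(t\xi_r),\ h(\alpha_1(t\xi_1))\Big). \tag{3}$$

As $t\downarrow0$, this tends to $\Lambda\xi$, uniformly for bounded $\xi=(\xi_1,\dots,\xi_r)$. If it vanishes, then $\alpha_1(t\xi_1)\in S$. By (2), this is impossible when $|\xi_1-d|\le\delta_0/2$ and $t$ is below a bound that depends only on $\alpha_1$.

*Part 1.* Take the $J_i$ pairwise disjoint. The kernel of $\Lambda|_\Pi$ then has dimension $N-c$, so $\Lambda|_\Pi$ has a linear right inverse $p$. Insert variations on the $K_i$ and $\xi=(d,\dots,d)+p(y)$ in (3), with $y$ in a small ball. The result tends to $y$ uniformly. By Brouwer's theorem it has a zero for every small $t$, a contradiction.

*Part 2.* Assume $c_1,c_2\ge1$. Choose the $J_i$ so that they cover $\{1,\dots,N-1\}$ and are pairwise disjoint, except that $J_1\cap J_2=\{N-1\}$. Then $\dim\Pi=m$, and the kernel of $\Lambda|_\Pi$ is spanned by $(d,\dots,d)$. So $\Lambda\Pi$ is a hyperplane. Put

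$$e=e_{N-1},\qquad w=\Lambda(e,0,\dots,0),\qquad \sigma_ax=x+ax^{(0)}e .$$

We claim that

$$p\in\Pi,\quad p_1^{(0)}=1,\quad \Lambda(\sigma_ap_1,\sigma_bp_2,p_3,\dots,p_r)=sw\quad\Longrightarrow\quad s=a-b. \tag{4}$$

Indeed, the hypothesis gives $\sigma_ap_1-se=\sigma_bp_2\in E$. Comparing $e_0$-coordinates gives $p_2^{(0)}=1$, and comparing $e$-coordinates then gives $a-s=b$.

Any $p\in\Pi$ can be made to satisfy $p_1^{(0)}=1$ by adding an element of the kernel. Hence (4) with $a=b=0$ shows that $w\notin\Lambda\Pi$. Choose linear coordinates on $\mathbb R^m$ in which $\Lambda\Pi=\mathbb R^{m-1}\times\{0\}$ and $w=(0,\dots,0,1)$. Define the linear map $p:\mathbb R^{m-1}\to\Pi$ by $\Lambda p(y)=(y,0)$ and $p_1(y)^{(0)}=0$. For $y\in Q$ put

$$\xi^{a,b}(y)=\big(\sigma_a(d+\varepsilon p_1(y)),\ \sigma_b(d+\varepsilon p_2(y)),\ d+\varepsilon p_3(y),\ \dots,\ d+\varepsilon p_r(y)\big).$$

Fix $\varepsilon>0$ so small that $d+\varepsilon p_i(Q)\subset K_i$ and $|\varepsilon p_1(y)|\le\delta_0/4$ on $Q$. Then fix $\gamma>0$ such that, for $|a|,|b|\le\gamma$ and $y\in Q$,

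$$\sigma_aK_1\subset Z_1,\quad \sigma_bK_2\subset Z_2,\quad |\xi_1^{a,b}(y)-d|\le\frac{\delta_0}2,\quad |\Lambda\xi^{a,b}(y)-(\varepsilon y,0)|_\infty<\frac\varepsilon3 .$$

Choose variations $\alpha_1^a$ on $\sigma_aK_1$, $\alpha_2^b$ on $\sigma_bK_2$, and $\alpha_i$ on $K_i$ for $i\ge3$. Let $F_{a,b}(y,t)$ be the expression (3) formed from these variations and $\xi^{a,b}(y)$. It depends on $b$ only through

$$\beta_b(y,t)=\alpha_2^b\big(t\sigma_b(d+\varepsilon p_2(y))\big).$$

For each $b$, the contribution of $\beta_b$ to the error $F_{a,b}-\Lambda\xi^{a,b}$ tends uniformly to zero as $t\downarrow0$. Hence there are $\rho>0$ and an uncountable set $\mathcal H\subset[-\gamma,\gamma]$ with the following property. For $b\in\mathcal H$, the map $\beta_b$ is defined on $Q\times[0,\rho]$, and its contribution has maximum norm less than $\varepsilon/3$ for $0<t\le\rho$. Give $\mathcal H$ the topology induced by $b\mapsto\beta_b\in C(Q\times[0,\rho],\mathbb R^n)$. This topology is second countable.

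The rest of the error does not depend on $b$. So for each $a\in\mathcal H$ there is $\rho_a\le\rho$ such that, for all $b\in\mathcal H$, the map $F_{a,b}$ has no zero on $Q\times(0,\rho_a]$ and satisfies

$$|F_{a,b}(y,t)-(\varepsilon y,0)|_\infty<\varepsilon .$$

Thus the $F_{a,b}$ are test maps, and $F_{a,b}(\cdot,\rho_a)$ is continuous in $b$. By (4), the last coordinate of the limit $\Lambda\xi^{a,b}(y)$ equals $a-b$ wherever the other coordinates vanish. Lemma 2.2 with $\omega(b)=b$ now shows that $\mathcal H$ is countable, a contradiction. □

We turn to a single system of order $k$. In this case $c<N$ means $q<k$, and $c=N$ means $q=k$. Example 1.1 shows that the conclusion can fail when $q=k$.

**Definition 3.3** Let $g$ have order $k$. A subspace $A\subset V$ is *exceptional* if there is a map $h$ with $k$ components, continuous near $0$ and differentiable at $0$, such that

$$h(0)=0,\qquad MZ=\mathbb R^k,\qquad V\cap\ker M=A,\qquad T(X\cap h^{-1}(0))\ne Z\cap A .$$

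Thus a subspace that is not exceptional is good for all transversal nonlinear equalities that have it as their trace.

**Theorem 3.2** *A system of order $k$ has at most countably many exceptional subspaces.*

*Proof* Write $\dim V=l+k$. If $l=0$, then $A=\{0\}$, which is not exceptional. Let $l\ge1$.

*Reduction to one coordinate.* Fix a basis of $V$. Each $M$ as in Definition 3.3 is invertible on the span of some $k$ basis vectors. There are finitely many choices of these vectors, so we fix one and write $V=\mathbb R^l\times\mathbb R^k$. Multiplying $h$ by an invertible matrix, we may assume that

$$M(u,v)=v-\Gamma_hu$$

for a matrix $\Gamma_h$, whose graph is $A$. Call such maps $h$ *normalized*.

If $T(S)\ne L$, then $L^*\setminus T(S)$ is a nonempty open subset of $A$. So $\mathbb R^l$ has a basis of rational vectors $u$ with

$$(u,\Gamma_hu)\in\operatorname{ri}Z\setminus T(X\cap h^{-1}(0)). \tag{5}$$

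The values of $\Gamma_h$ on this basis determine $A$. It is therefore enough to fix a rational $u\ne0$ and prove that each coordinate of $\Gamma_hu$ takes countably many values as $h$ ranges over the normalized maps satisfying (5). We treat $\omega(h)=(\Gamma_hu)_k$; the other coordinates are handled in the same way.

*Countably many classes.* Let $v^0\in\mathbb Q^k$, and let $\varepsilon,\delta,\rho$ be positive rationals such that

$$(u,v)\in Z\qquad\text{whenever }|v-v^0|_\infty\le2k\varepsilon. \tag{6}$$

Put

$$D=\{(u,v):|v-v^0|_\infty\le\varepsilon\},\qquad \Omega=\{tx:0\le t\le\rho,\ \operatorname{dist}(x,D)\le\delta\}.$$

Let $\mathcal H$ be the class of normalized maps $h$ that are continuous on $\Omega$ and satisfy $(u,\Gamma_hu)\in D$ and

$$tx\notin X\cap h^{-1}(0),\qquad |t^{-1}h(tx)-(v-v^0)|_\infty<\varepsilon \tag{7}$$

whenever $0<t\le\rho$, $(u,v)\in D$ and $|x-(u,v)|\le\delta$.

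Every normalized $h$ satisfying (5) belongs to one of these countably many classes. To see this, take $\delta_0$ from (2) for $d=(u,\Gamma_hu)$, and make the following choices in turn.

- Choose $\varepsilon$ so that the points $(u,v)$ with $|v-\Gamma_hu|_\infty\le(2k+1)\varepsilon$ lie in $Z$ and within $\delta_0/2$ of $d$.
- Choose $v^0$ with $|v^0-\Gamma_hu|_\infty<\varepsilon/3$.
- Choose $\delta\le\delta_0/2$ so that $|Mz|_\infty<\varepsilon/3$ for $|z|\le\delta$.
- Choose $\rho\le\delta_0$ so that $h$ is continuous on $\Omega$ and $|t^{-1}h(tx)-Mx|_\infty<\varepsilon/3$ in the range of (7).

Then (6) and (7) hold.

*One class.* Give $\mathcal H$ the second countable topology induced from $C(\Omega,\mathbb R^k)$, and take $m=k$ in Lemma 2.2. For $a\in\omega(\mathcal H)$ put

$$\xi(y)=(u,\ v^0_1+\varepsilon y_1,\ \dots,\ v^0_{k-1}+\varepsilon y_{k-1},\ a),$$

so that $\xi(Q)\subset D$. The cube $Q$ lies in the simplex $\{y_j\ge-1,\ \sum(y_j+1)\le2(k-1)\}$. By (6), $\xi$ maps the $k$ vertices of this simplex into $Z$. Their images are linearly independent because $u\ne0$.

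Let $\alpha$ be a variation on the cone they generate. Choose $\rho_a\le\rho$ with $|t^{-1}\alpha(t\xi(y))-\xi(y)|\le\delta$ on $Q\times(0,\rho_a]$. By (7), the maps

$$F_{a,h}(y,t)=t^{-1}h(\alpha(t\xi(y))),\qquad h\in\mathcal H,$$

are test maps. They depend continuously on $h$ at $t=\rho_a$. As $t\downarrow0$, each tends uniformly to $M\xi(y)$, whose last coordinate is $a-\omega(h)$. By Lemma 2.2, $\omega(\mathcal H)$ is countable. □

**Theorem 3.3** *Let $0$ be a local minimizer of $(P)$, and suppose that $L\cap\operatorname{ri}C\ne\varnothing$. Let $B$ be a surjective linear map with kernel $\operatorname{aff}C$, and put $\hat h=(h,B)$. Suppose that $(g^1,\dots,g^r,\hat h)$ is transversal, and compute $N$ for these constraints. Then $0$ is a Kuhn–Tucker point in each of the following cases:*

1. *$c<N$;*
2. *$c=N$ and at least two of the $c_i$ are positive;*
3. *$r=1$, $c=N$, and $V\cap\ker\hat h'(0)$ is not one of the countably many exceptional subspaces.*

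*Proof* By Theorem 3.1 or Definition 3.3, $T(S\cap\operatorname{aff}C)=L\cap\operatorname{aff}C$. Let $d\in L\cap\operatorname{ri}C$. There are $t_\nu\downarrow0$ and $d_\nu\to d$ with $t_\nu d_\nu\in S\cap\operatorname{aff}C$. For large $\nu$ we have $d_\nu\in C$, and hence $t_\nu d_\nu\in C$. Minimality gives

$$\psi(d):=\nabla f(0)^Td+\phi^\circ(0;d)\ge0,$$

where $\phi^\circ$ is Clarke's directional derivative.

By continuity, the convex function $\psi$ is nonnegative on $L\cap C$. Since $L$ is polyhedral and meets $\operatorname{ri}C$, [17, Theorem 23.8] gives

$$0\in\partial\psi(0)+N_L(0)+N_C(0).$$

Here $\partial\psi(0)=\nabla f(0)+\partial\phi(0)$. Applying Farkas' lemma to $N_L(0)$ gives (1). □

*Remark* For $C=\mathbb R^n$, the Abadie qualification is also necessary for (1) to hold for all our objectives. If $d\in L\setminus T(S)$ and $|d|=1$, put $\phi(x)=\kappa\operatorname{dist}(x,\mathbb R_+d)-d^Tx$. For large $\kappa$, this convex function has a local minimum on $S$ at $0$. But $\phi^\circ(0;d)=-1$, which contradicts (1) with $f=0$. So every exceptional subspace gives an actual failure of the multiplier rule.

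The next theorem shows that countability is the only restriction on the exceptional family when $Z=\mathbb R^n$.

**Theorem 3.4** *Let $1\le k<n$, and let $\mathcal E$ be a countable family of subspaces of codimension $k$ in $\mathbb R^n$. There is a smooth function $g:\mathbb R^n\to\mathbb R$ with the following properties.*

1. *$g(0)=0$ and $\nabla g(0)=0$, while $\nabla g\ne0$ at all other zeros of $g$.*
2. *At $0$, $g$ has order $k$ and satisfies the ordinary Kuhn–Tucker qualification.*
3. *The exceptional subspaces are exactly the members of $\mathcal E$. For each $A\in\mathcal E$, the origin is isolated in $X\cap A$.*

*Proof* Write $\mathcal E=\{A_1,A_2,\dots\}$ and put

$$\Sigma=\{0\}\cup\bigcup_j\{x\in A_j:|x|_\infty\le1/j\}.$$

The set $\Sigma\setminus\{0\}$ is a closed subpolyhedron of $\mathbb R^n\setminus\{0\}$. Take a locally finite triangulation of $\mathbb R^n\setminus\{0\}$ in which it is a full subcomplex [18], so fine that every simplex containing $x$ has diameter at most $\vartheta(x)$.

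Let $X_0$ consist of $0$ and the simplices with no vertex in $\Sigma$. Then $X_0$ is piecewise linear and $X_0\cap\Sigma=\{0\}$. For $x\notin\Sigma$, discard the barycentric coordinates belonging to vertices in $\Sigma$ and renormalize the others. This defines a continuous map

$$R:\mathbb R^n\setminus\Sigma\to X_0,\qquad |R(x)-x|\le|x|^2 .$$

Take a smooth function $u$ on $\mathbb R^n\setminus\{0\}$ that equals $-1$ on $X_0\setminus\{0\}$ and $1$ on $\Sigma\setminus\{0\}$. By Sard's theorem it has a regular value $a\in(-1,1)$. Apply Lemma 2.5 to $u-a$ and put $g=w(u-a)$. Then property 1 holds, $Z=\mathbb R^n$, $X\supset X_0$ and $X\cap\Sigma=\{0\}$. In particular, $0$ is isolated in $X\cap A_j$ for every $j$.

*Variations.* Let $W$ be a subspace with $1\le\dim W\le k$. Choose a unit vector $e$ outside all those subspaces $W+A_j$ that are proper. For each remaining $j$ we have $W\cap A_j=\{0\}$, and we put

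$$\varepsilon_j=\min\{\operatorname{dist}(x,A_j):x\in W,\ |x|=1\}>0 .$$

Choose a continuous function $\eta>0$ on $(0,\infty)$ such that $\eta(t)\le\min\{t,1/2\}$, and $\eta(t)<\varepsilon_j$ for all remaining $j\le2\sqrt n/t$. For $x\in W\setminus\{0\}$ put

$$\beta(x)=x+\eta(|x|)\,|x|\,e .$$

Then $\beta(x)\notin A_j$ if $W+A_j$ is proper or if $j\le2\sqrt n/|x|$. For larger $j$ we have $|\beta(x)|_\infty\ge|x|/(2\sqrt n)>1/j$. Hence $\beta(x)\notin\Sigma$. The map $R\circ\beta$, extended by $0$, is a variation on $W$ with values in $X_0$. Together with Lemma 2.3, this proves property 2. Each $A_j$ is exceptional, as a linear $h$ with kernel $A_j$ shows.

*There are no other exceptions.* Let $h$ be as in Definition 3.3, with $M$ surjective and $A=\ker M\notin\mathcal E$. The nonzero vectors $d\in A\setminus\bigcup A_j$ are dense in $A$. It suffices to prove that each of them lies in $T(X_0\cap h^{-1}(0))$.

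Choose a subspace $W$ complementary to $A$ and to all the $A_j$, and put

$$\iota(y)=d+(M|_W)^{-1}y,\qquad y\in\mathbb R^k.$$

There is exactly one $y_j$ with $\iota(y_j)\in A_j$, and $y_j\ne0$. Put $t_j=1/(j|\iota(y_j)|_\infty)$. Since $\iota$ is bounded away from $0$, we have $t_j\to0$ if $\mathcal E$ is infinite. For $t>0$, the point $t\iota(y)$ lies in $\Sigma$ exactly when $y=y_j$ and $t\le t_j$ for some $j$.

Fix $\varepsilon>0$ and let $U=\{|y|\le\varepsilon\}$. For $y\in U$ define

$$G(y,0)=y,\qquad G(y,t)=t^{-1}h(R(t\iota(y)))\quad\text{if }t>0,\ t\iota(y)\notin\Sigma .$$

For some $\rho\in(0,\varepsilon]$, the map $G$ is continuous on the part of its domain where $t\le\rho$, and satisfies $|G(y,t)-y|\le\varepsilon$ there.

The set $Y=\{y_j\in U:t_j\ge\rho\}$ is finite. For each $j$ with $y_j\in U\setminus Y$, choose a continuous function $b_j:U\to[0,\min\{\rho,2t_j\}]$ that vanishes on $Y$ and has $b_j(y_j)>t_j$. Let $\tau$ be the supremum of these functions and of $\min\{\rho,\operatorname{dist}(\cdot,Y)\}$, where the latter means $\rho$ if $Y$ is empty.

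Because $t_j\to0$, the function $\tau$ is continuous. It vanishes exactly on $Y$, and its graph lies in the domain of $G$. Brouwer's theorem gives $y\in U$ with $G(y,\tau(y))=0$. This point is not in $Y$, because $G(y_j,0)=y_j\ne0$. Hence $t=\tau(y)\in(0,\varepsilon]$, and

$$x=R(t\iota(y))\in X_0\cap h^{-1}(0),\qquad |x/t-d|=O(\varepsilon).$$

Letting $\varepsilon\to0$ completes the proof. □

Finally, we show that no further parameter can be saved, even for generic equalities.

**Theorem 3.5** *Let $V_1,\dots,V_r$ be subspaces of $\mathbb R^n$, and let $1\le k_i\le\dim V_i$. There are smooth systems $g^i$ with $Z_i=V_i$ such that each $g^i$ has order $k_i$ and satisfies the ordinary Kuhn–Tucker qualification at $0$, and the following holds.*

*For every polynomial map $h$ with $h(0)=0$ and $q\ge0$ components such that the constraints are transversal and $c>N$, the origin is isolated in $S$. If also $N\ge1$, then (1) fails for $C=\mathbb R^n$ and some linear objective with a local minimum at $0$.*

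*Proof* Put $n_i=\dim V_i$ and fix a basis of each $V_i$. Apply Lemma 2.4 successively to obtain sets $X_i\subset V_i$. We can arrange that the coordinates of all the vertices, over all $i$, are algebraically independent over $\mathbb Q$.

By Whitney's theorem, the closed set $X_i$ is the zero set of a nonnegative smooth function. Let $g^i$ consist of this function and of linear forms defining $V_i$, each taken with both signs. The feasible set of $g^i$ is $X_i$, and $Z_i=V_i$. Lemmas 2.4 and 2.3 give the two qualifications.

Let $h$ be as stated. Let $\mathbb F$ be the field generated by the coefficients of $h$, the linear forms and the bases. Its transcendence degree $D$ over $\mathbb Q$ is finite.

The Jacobian of $h$ together with the linear forms has kernel $E$ at $0$. It therefore has rank at least $n-N$ near $0$. For $z\in S$ near $0$, every derivation of $\mathbb F(z)$ over $\mathbb F$ sends $z$ into the kernel of this Jacobian at $z$. In characteristic zero, the dimension of the space of derivations equals the transcendence degree. Hence

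$$\operatorname{trdeg}_{\mathbb F}\mathbb F(z)\le N .$$

Suppose also that $z\ne0$. For each $i$, write $z$ as a convex combination of $s_i+1\le k_i+1$ vertices of a polytope of $X_i$, with the first weight nonzero. These vertices have $\Theta=\sum n_i(s_i+1)$ coordinates in all. For each $i$, the first vertex is a rational function of $z$, the other $s_i$ weights and the other $s_i$ vertices. So the transcendence degree of the $\Theta$ coordinates over $\mathbb F$ is at most

$$N+\sum_i(s_i+n_is_i)=\Theta+N-\sum_i(n_i-s_i)\le\Theta+N-c\le\Theta-1 .$$

If $0$ is not isolated in $S$, local finiteness lets us choose $D+1$ such points $z$ whose sets of vertices are pairwise disjoint. Let $\Theta^*$ be the total number of coordinates of these vertices. Their transcendence degree over $\mathbb Q$ is at most

$$D+\Theta^*-(D+1)<\Theta^*,$$

contrary to their independence. So $0$ is isolated.

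Every objective now has a local minimum on $S$ at $0$. If $N\ge1$, choose $0\ne d\in E=L$ and $f(x)=-d^Tx$. Then (1) with $\phi=0$ would give $\nabla f(0)^Td\ge0$, which is false. □

## 4 Special cases

We first return to [1, Theorem 3.1], where $r=1$ and $q=0$. Suppose that $g$ satisfies the ordinary Kuhn–Tucker qualification at $0$, and that $Z$ meets $\operatorname{ri}C$. This hypothesis is not comparable with the one in [1]. It asks for arcs in all directions of $Z$, but allows them to leave $\operatorname{aff}C$.

Let $\operatorname{aff}C$ be a hyperplane with points of $Z$ strictly on both sides. By Theorem 3.3 with $k=1$, every local minimizer at $0$ satisfies (1), unless $V\cap\operatorname{aff}C$ belongs to a countable family determined by $g$. If $Z$ has interior, only countably many hyperplanes are excluded. By Theorem 3.4, any countable family of hyperplanes can be the excluded one.

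In higher codimension there is no such result. Let $n\ge3$, and take $r=1$, $V_1=\mathbb R^n$ and $k_1=1$ in Theorem 3.5. We obtain one smooth inequality, satisfying the ordinary Kuhn–Tucker qualification with $Z=\mathbb R^n$, such that $0$ is isolated in $X\cap C$ for *every* convex $C\ni0$ with $1\le\dim C\le n-2$. For any nonzero $z\in C$, condition (1) then fails for the objective $-z^Tx$.

Next consider two differentiable systems with $C=\mathbb R^n$ and $q=0$, as in the differentiable case of [1, Theorem 3.2]. Suppose that

- $g^1$ satisfies the ordinary Kuhn–Tucker qualification and $\dim Z_1\ge2$;
- $g^2$ has order $n-1$ and $Z_1\cap\operatorname{int}Z_2\ne\varnothing$.

The constraints are transversal, with $c_1=\dim Z_1-1$, $c_2=1$ and $N=\dim Z_1$. Theorem 3.3 therefore gives (1), with no convexity or Slater condition on $g^2$. For $n\ge3$, Theorem 3.5 shows that order $n-1$ cannot be replaced by order $n-2$. The condition $\dim Z_1\ge2$ is needed, as we see by taking $g^1=(x_2,-x_2)$ and $g^2=x_1^4-x_2^2$ in Example 1.1.

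In particular, in the plane, two systems that satisfy the ordinary Kuhn–Tucker qualification and whose cones have a common interior point always satisfy the Abadie qualification jointly. Example 1.2 shows that arcs are essential here. For every $n\ge3$, two such systems can have linearized cones equal to $\mathbb R^n$ and yet have $0$ as an isolated common feasible point.

One borderline case is not described by our results: $r\ge2$, $c=N$, and exactly one positive deficiency. The example $g^1=(x_2,-x_2)$, $g^2=x_1^4-x_2^2$ shows that the rule can fail there, but we have characterized the exceptions only for $r=1$.

## References

1. Tong, Z., Zheng, X.J.: Constraint qualification in a general class of Lipschitzian mathematical programming problems. J. Glob. Optim. **38**, 625–635 (2007)
2. Xu, Z.K.: Constraint qualifications in a class of nondifferentiable mathematical programming problems. J. Math. Anal. Appl. **302**, 282–290 (2005)
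3. Clarke, F.H.: Optimization and Nonsmooth Analysis. Wiley, New York (1983)
4. Mangasarian, O.L.: Nonlinear Programming. McGraw-Hill, New York (1969)
5. Hestenes, M.R.: Calculus of Variations and Optimal Control Theory. Wiley, New York (1966)
6. Canon, M.D., Cullum, C.D., Polak, E.: Theory of Optimal Control and Mathematical Programming. McGraw-Hill, New York (1970)
7. Boltyanskii, V.G.: The method of tents in the theory of extremal problems. Russ. Math. Surv. **30**(3), 1–54 (1975)
8. Martin, D.H., Gardner, R.J., Watkins, G.G.: Indicating cones and the intersection principle for tangential approximants in abstract multiplier rules. J. Optim. Theory Appl. **33**, 515–537 (1981)
9. Halkin, H.: Implicit functions and optimization problems without continuous differentiability of the data. SIAM J. Control **12**, 229–236 (1974)
10. Ye, J.J.: Nondifferentiable multiplier rules for optimization and bilevel optimization problems. SIAM J. Optim. **15**, 252–274 (2004)
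11. Bressan, A.: On the intersection of a Clarke cone with a Boltyanskii cone. SIAM J. Control Optim. **45**, 2054–2064 (2007)
12. Spingarn, J.E., Rockafellar, R.T.: The generic nature of optimality conditions in nonlinear programming. Math. Oper. Res. **4**, 425–430 (1979)
13. Hamada, N., Hayano, K., Teramoto, H.: Constraint qualification for generic parameter families of constraints in optimization. arXiv:2510.02381 (2025)
14. Bagemihl, F.: Curvilinear cluster sets of arbitrary functions. Proc. Natl. Acad. Sci. USA **41**, 379–382 (1955)
15. Rippon, P.J.: Ambiguous points of functions in the unit ball of Euclidean space. Bull. Lond. Math. Soc. **15**, 336–338 (1983)
16. Engelking, R.: Dimension Theory. North-Holland, Amsterdam (1978)
17. Rockafellar, R.T.: Convex Analysis. Princeton University Press, Princeton (1970)
18. Rourke, C.P., Sanderson, B.J.: Introduction to Piecewise-Linear Topology. Springer, Berlin (1972)
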